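# Approximation Schemes and Conditional Lower Bounds for Inverse Optimal Control Problems with Many Weights

Claude

*Autonomous unpublished manuscript*

We study the bilevel problem of identifying $n$ weights in the objective of a convex optimal control problem for the Poisson equation in dimension $d\le 3$. The weights lie in the simplex, the control cost is fixed, and the derivatives of the integrands obey uniform bounds. We give a deterministic algorithm that finds a global minimizer, up to an error $\varepsilon$ in the objective, with $n\,2^{O(H)}$ operations in $L^2(\Omega)$. In general $H=\varepsilon^{-2}\log n$. If the weighted terms depend only on the state, then $H=(\varepsilon^{-2}\log n)^{d/(d+4)}$, so the cost is $n^{1+o(1)}$ for fixed $\varepsilon$. Without control constraints, and with Lipschitz second derivatives, $\varepsilon^{-2}$ improves to $\varepsilon^{-1}$. Assuming the gap exponential time hypothesis, all four exponents are optimal up to constant factors, already for linear-quadratic problems on the unit cube.

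**KEYWORDS:** inverse optimal control, bilevel optimization, global optimization, metric entropy, exponential time hypothesis

**MSC:** 49N45, 90C26, 90C60, 68Q17

## 1 INTRODUCTION

A common way to explain the behavior of a controlled system is to list plausible cost functionals, called features, and to ask which combination of them the system minimizes. Harder, Wachsmuth, 2018 formulated this task for an elliptic equation. For weights $\alpha$ in the simplex $K:=\{\alpha\in\mathbb R^n\mid \alpha\ge0,\ \sum_i\alpha_i=1\}$, the lower-level problem is

$$
\min_{y,u}\ \sum_{i=1}^n\alpha_i f_i(y,u)+\frac{\alpha_0}{2}\|u\|_{L^2(\Omega)}^2
\quad\text{s.t.}\quad -\Delta y=u,\quad y\in H_0^1(\Omega),\quad u\in U_{\rm ad}.
\tag{P($\alpha$)}
$$

The features $f_i$ are convex integral functionals, $\alpha_0>0$, and $U_{\rm ad}$ is given by box constraints. For a measurement $y_d$, the weights are determined from

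$$
\min_{\alpha,y,u}\ \tfrac12\|y-y_d\|_{L^2(\Omega)}^2
\quad\text{s.t.}\quad \alpha\in K,\quad (y,u)\text{ solves (P}(\alpha)).
\tag{IOP}
$$

Harder and Wachsmuth showed that local minimizers are C-stationary. They also showed that strong stationarity holds without control constraints and can fail with them. For later work on stationarity, stability and penalty methods, see Harder, Wachsmuth, 2021; Yu, Wang, 2026; Mefo Kue, Mehlitz, Raasch, 2026.

Since (IOP) is nonconvex, stationarity does not tell us whether the best fit has been found. Convergent global methods for closely related problems are due to Dempe, Harder, Mehlitz, Wachsmuth, 2019 and Friedemann, Harder, Wachsmuth, 2023. They subdivide the parameter set. Aswani, Shen, Siddiq, 2018 proved NP-hardness for a general class of inverse optimization problems and proposed enumeration for at most four or five parameters. For (IOP), a grid on $K$ guarantees accuracy $\varepsilon$ with about $\varepsilon^{-(n-1)}$ lower-level solves. Long lists of features therefore seem out of reach.

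Our aim is to determine the worst-case cost of solving (IOP) globally when $n$ is large. Under the uniform bounds of Assumption 2.1, we show that $n\,2^{O(H)}$ operations suffice for an additive error $\varepsilon$ in the objective, with $H$ as follows.

| | box constraints | no constraints, Lipschitz second derivatives |
|---|---|---|
| features $f_i(y,u)$ | $\varepsilon^{-2}\log n$ | $\varepsilon^{-1}\log n$ |
| features $f_i(y)$ | $(\varepsilon^{-2}\log n)^{d/(d+4)}$ | $(\varepsilon^{-1}\log n)^{d/(d+4)}$ |

No identifiability, strict complementarity or smallness of the residual is required. Under the gap exponential time hypothesis (Gap-ETH), **each entry is optimal up to a constant factor**. The lower bounds range from $n$ polynomial in $1/\varepsilon$ up to $\log n=o(H)$. Once $H=O(\log n)$, the upper bound is polynomial.

Thus the exponential dependence on $n$ can be removed. For features of the state, the smoothing of the PDE makes the cost almost linear in $n$ at fixed accuracy. Under Gap-ETH the table also gives the price of nonsmoothness: accuracy $\varepsilon$ with control constraints has the same exponent as accuracy $\varepsilon^2$ in the smooth unconstrained class. These are asymptotic results, and we make no claim about practical efficiency.

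Several ingredients are known. Sparse approximation in convex hulls goes back to Maurey, see Pisier, 1981; Carl, 1985. Approximation schemes for explicitly given functions on the simplex appear in Bomze, de Klerk, 2002; de Klerk, den Hertog, Elabwabi, 2008; Barman, 2015, and the upper bounds in the first row are of this type. Nets of low-dimensional images of the simplex are used in Alon, Lee, Shraibman, Vempala, 2013. Our estimate in the unconstrained case is a dual weighted residual estimate in the sense of Becker, Rannacher, 2001. Grouping variables into blocks is a standard device for lower bounds, see, e.g., Aaronson, Impagliazzo, Moshkovitz, 2014.

Two steps are specific to (IOP). First, the optimal controls form an implicitly defined, nonconvex set. We cover it by running the projected gradient method without knowing $\alpha$, branching in each step over a net of the possible gradients. Second, we embed graphs into the lower-level problem at exactly the scale that the elliptic smoothing allows. With control constraints, this uses the ingredients of Harder, Wachsmuth, 2018, Example 3.4: tracking functionals, the constraint $u\ge0$, and a measurement that changes sign.

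Section 2 constructs the covering of the optimal controls. Section 3 derives the approximation scheme and its bit complexity. Section 4 proves the lower bounds.

## 2 LOWER-LEVEL PROBLEM

We fix a nonempty, bounded, open set $\Omega\subset\mathbb R^d$ with $1\le d\le3$, and numbers $\alpha_0>0$ and $L\ge1$. Unless stated otherwise, the constants $c,C>0$ depend only on these data. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$. Logarithms have base 2, and $n\ge2$.

**Assumption 2.1.**

1. $U_{\rm ad}=\{u\in L^2(\Omega)\mid u_a\le u\le u_b\}$ with measurable, possibly infinite bounds. This set contains an element of norm at most $L$, and $\|y_d\|\le L$.
2. $f_i(y,u)=\int_\Omega\phi_i(x,y(x),u(x))\,dx$, where $\phi_i$ is measurable in $x$, and convex and $C^2$ in $(y,u)$.
3. With $D$ denoting the derivative in $(y,u)$,
$$\phi_i(\cdot,0,0)\in L^1(\Omega),\qquad \|D\phi_i(\cdot,0,0)\|\le L,\qquad |D^2\phi_i|\le L .$$

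In contrast to the local growth conditions of Harder, Wachsmuth, 2018, the bound on $D^2\phi_i$ is global. The constant $L$ does not depend on $n$.

**Definition 2.2.** For $s\in\{0,2\}$ and $q\in\{1,2\}$, the class $\mathcal C(s,q)$ consists of the instances that satisfy Assumption 2.1 and the following conditions.

- If $s=2$, the integrands $\phi_i$ do not depend on $u$.
- If $q=2$, then $U_{\rm ad}=L^2(\Omega)$ and each $D^2\phi_i(x,\cdot,\cdot)$ is $L$-Lipschitz.

For $\varepsilon\in(0,1]$ we set
$$H_{s,q}(n,\varepsilon):=\big(\varepsilon^{-2/q}\log n\big)^{d/(d+2s)} .$$

Since $1\le\varepsilon^{-1}\le H_{s,q}^5$, factors polynomial in $1/\varepsilon$ can be absorbed into $2^{CH_{s,q}}$.

An *operation* is one of the following:

- an elementary operation on real numbers;
- a linear combination, inner product, pointwise product or truncation involving at most two functions;
- a Poisson solve or a projection onto $U_{\rm ad}$;
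- an evaluation of $D\phi_i$ or $D^2\phi_i$ along a pair of functions;
- the retrieval of a Dirichlet eigenfunction of the fixed domain $\Omega$.

Section 3.3 converts operation counts into running times on a Turing machine.

### 2.1 GRADIENTS OF THE FEATURES

The operator $G:=(-\Delta)^{-1}$ is self-adjoint on $L^2(\Omega)$ and preserves nonnegativity. By Stampacchia, 1960–1961, Théorème 1, and by duality,
$$\|Gv\|_{L^\infty}\le C\|v\|,\qquad \|Gv\|\le C\|v\|_{L^1}.\tag{2.1}$$
Let $(e_j)$ be an orthonormal basis of Dirichlet eigenfunctions with nondecreasing eigenvalues $\lambda_j$. Comparison with a cube containing $\Omega$ gives $\lambda_j\ge c\,j^{2/d}$. Hence the Hilbert norms
$$\|v\|_s^2:=\sum_{j\ge1}j^{2s/d}(v,e_j)^2$$
satisfy
$$\|v\|=\|v\|_0\le\|v\|_2,\qquad \|Gv\|_2\le C\|v\|.\tag{2.2}$$
The gradient of $u\mapsto f_i(Gu,u)$ is
$$g_i(u):=G\,D_y\phi_i(\cdot,Gu,u)+D_u\phi_i(\cdot,Gu,u).$$
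We set $A(\alpha,u):=\alpha_0u+\sum_{i=1}^n\alpha_ig_i(u)$.

**Lemma 2.3.** For an instance in $\mathcal C(s,q)$, the maps $g_i$ are monotone and $C$-Lipschitz on $L^2(\Omega)$, and $\|g_i(u)\|_s\le C(1+\|u\|)$. Problem (P($\alpha$)) has a unique optimal control $S(\alpha)$. It is the solution of
$$u\in U_{\rm ad},\qquad (A(\alpha,u),u'-u)\ge0\quad\forall u'\in U_{\rm ad},\tag{2.3}$$
and it depends continuously on $\alpha\in K$.

*Proof.* Monotonicity follows from convexity. The Lipschitz bound and the bound for $s=0$ follow from Assumption 2.1. For $s=2$ we have $g_i(u)=G\,D_y\phi_i(\cdot,Gu)$, and (2.2) applies.

The reduced lower-level objective is continuous and strongly convex, which gives existence, uniqueness and (2.3). Adding the inequalities (2.3) for $\alpha$ and $\beta$ and using strong monotonicity yields
$$\alpha_0\|S(\alpha)-S(\beta)\|\le\Big\|\sum_i(\alpha_i-\beta_i)g_i(S(\alpha))\Big\|. \qquad\square$$

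### 2.2 COVERING A CONVEX HULL

We use the following property of the Frank–Wolfe method, see Jaggi, 2013, Theorem 1. Let $v_1,\dots,v_n$ have norm at most $R$ in a Hilbert space, let $v_0$ be any vector, and let $\ell$ be affine. Then $t\ge1$ steps minimize
$$\beta\mapsto\ell(\beta)+\Big\|\sum_{i=1}^n\beta_iv_i-v_0\Big\|^2\tag{2.4}$$
over $K$ up to an error $16R^2/(t+2)$. Each step takes $O(n)$ operations.

The next lemma is a constructive combination of Maurey's argument with the entropy bound for an ellipsoid.

**Lemma 2.4.** Let $R\ge1$ and $\delta\in(0,1]$, and let $v_1,\dots,v_n$ satisfy $\|v_i\|_s\le R$. Put $v(\alpha):=\sum_i\alpha_iv_i$ and $H:=H_{s,1}(n,\delta)$. With $n\,2^{CH}$ operations one can compute a set $B\subset K$ with $|B|\le2^{CH}$ and
$$\min_{\beta\in B}\|v(\alpha)-v(\beta)\|\le\delta\qquad\forall\alpha\in K.$$
Here $C$ depends only on $R$.

*Proof.* Let
$$k:=\lceil64R^2H\rceil,\qquad m:=\lfloor k/\log n\rfloor,\qquad r:=R\sqrt{2(\log n)/k}.$$
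Let $X$ be the set of all averages of $m$ of the vectors $v_i$, with repetitions allowed. If $m=0$, let $X:=\{0\}$. Then $|X|\le n^m\le2^k$.

Fix $\alpha\in K$. We claim that $\|v(\alpha)-x\|_s\le r$ for some $x\in X$. If $m=0$, then $r\ge R$ and the claim is clear. Otherwise, draw $m$ indices independently with law $\alpha$. The expected squared $\|\cdot\|_s$-distance of the resulting average from $v(\alpha)$ is at most $R^2/m\le r^2$. This proves the claim.

Put $\varrho:=r\,k^{-s/d-1/2}$. For $j\le k$, round $(v(\alpha)-x,e_j)/\varrho$ towards zero to an integer $z_j$. Then
$$\Big\|v(\alpha)-x-\varrho\sum_{j\le k}z_je_j\Big\|^2\le k\varrho^2+k^{-2s/d}r^2=\frac{4R^2\log n}{k^{1+2s/d}}\le\frac{\delta^2}{16}.\tag{2.5}$$
Moreover, $z$ belongs to
$$Z:=\Big\{z\in\mathbb Z^k\ \Big|\ \sum_{j\le k}(j/k)^{2s/d}z_j^2\le k\Big\}.$$
For $0<a\le1$ we have $\sum_{t\in\mathbb Z}e^{-a^2t^2}\le1+\sqrt\pi/a\le3/a$. Therefore
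$$|Z|\le e^k\prod_{j\le k}\sum_{t\in\mathbb Z}e^{-(j/k)^{2s/d}t^2}\le(3e)^k\Big(\frac{k^k}{k!}\Big)^{s/d}\le(3e^3)^k .$$
The set $Z$ can be listed by depth-first search, since every admissible initial segment extends by zeros.

For each $v_0=x+\varrho\sum_jz_je_j$ with $(x,z)\in X\times Z$, minimize $\|v(\beta)-v_0\|^2$ over $K$ up to $\delta^2/16$. This takes $O(nR^2\delta^{-2})$ operations for each $v_0$. Let $B$ be the set of results.

For the point $v_0$ in (2.5), the result $\beta$ satisfies $\|v(\beta)-v_0\|\le\delta/2$. Hence $\|v(\alpha)-v(\beta)\|\le3\delta/4$. $\square$

### 2.3 COVERING THE SET OF OPTIMAL CONTROLS

Lemma 2.4 cannot be applied directly to $S(K)$, because the relevant vectors $g_i(S(\alpha))$ depend on the unknown solution. We apply it along a fixed-point iteration instead. Early iterations need only coarse nets, so the total cost is governed by the last one. We state the argument for general monotone maps, since it will be used twice.

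**Lemma 2.5.** Let $R\ge L$ and $U\in\{U_{\rm ad},L^2(\Omega)\}$. Let $v_1,\dots,v_n:L^2(\Omega)\to L^2(\Omega)$ be monotone, $R$-Lipschitz maps that can be evaluated with $O(1)$ operations and satisfy $\|v_i(u)\|_s\le R(1+\|u\|)$. For $\alpha\in K$, let $u(\alpha)$ solve
$$u\in U,\qquad\Big(\alpha_0u+\sum_i\alpha_iv_i(u),\,u'-u\Big)\ge0\quad\forall u'\in U.$$
Then $\|u(\alpha)\|\le C$. For $\delta\in(0,1]$ and $H:=H_{s,1}(n,\delta)$, one can compute with $n\,2^{CH}$ operations a list of at most $2^{CH}$ pairs $(\beta,\hat u)\in K\times L^2(\Omega)$ such that

1. $\|\hat u-u(\beta)\|\le\delta$ for every pair;
2. for every $\alpha\in K$, some pair satisfies $\|\hat u-u(\alpha)\|\le\delta$.

Here $C$ depends only on $R$ and $\alpha_0$.

*Proof.* Put $\Lambda:=\alpha_0+R$, $\tau:=\alpha_0/\Lambda^2$ and $\theta:=(1-\alpha_0^2/\Lambda^2)^{1/2}$. By strong monotonicity and Lipschitz continuity,
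$$T_\alpha(u):=\operatorname{Proj}_U\Big(u-\tau\alpha_0u-\tau\sum_i\alpha_iv_i(u)\Big)$$
is a contraction with constant $\theta$. Its fixed point is $u(\alpha)$. Since $\|T_\alpha(0)\|\le(1+\tau)R$, we have
$$\|u(\alpha)\|\le R_1:=\frac{(1+\tau)R}{1-\theta}.$$
Set
$$\vartheta:=\frac{1+\theta}2,\qquad r_j:=R_1\vartheta^j,\qquad \delta_j:=\min\Big\{1,\frac{\vartheta-\theta}{2\tau}\Big\}\vartheta^j .$$
Start with $V_0:=\{0\}$. For $u\in V_j$, let $B_j(u)$ be the set from Lemma 2.4 for the vectors $v_i(u)$ and the accuracy $\delta_j$. Define
$$V_{j+1}:=\{T_\beta(u)\mid u\in V_j,\ \beta\in B_j(u),\ \|T_\beta(u)\|\le2R_1\}.$$
All calls of Lemma 2.4 involve vectors with $\|v_i(u)\|_s\le R(1+2R_1)$.

Fix $\alpha\in K$. We show by induction that some $u\in V_j$ satisfies $\|u-u(\alpha)\|\le r_j$. This holds for $j=0$. Given such a $u\in V_j$, choose $\beta\in B_j(u)$ with $\|\sum_i(\alpha_i-\beta_i)v_i(u)\|\le\delta_j$. Then
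$$\|T_\beta(u)-u(\alpha)\|\le\tau\delta_j+\theta r_j\le r_{j+1}-\tfrac12(\vartheta-\theta)r_j.\tag{2.6}$$
In particular $\|T_\beta(u)\|\le2R_1$, so $T_\beta(u)\in V_{j+1}$. This completes the induction.

The same $u$ and $\beta$ satisfy $\|T_\beta(u)-u\|\le2r_j$. Since $T_\beta$ is also a contraction, $\|u-u(\beta)\|\le2r_j/(1-\theta)$. Consequently,
$$\|u(\beta)-u(\alpha)\|\le\frac{3r_j}{1-\theta}.$$
Let $j_*$ be the first index for which the right-hand side is at most $\delta/2$. For each $\beta\in\bigcup_{u\in V_{j_*}}B_{j_*}(u)$, iterate $T_\beta$ from zero $O(\log(2/\delta))$ times to obtain $\hat u$ with $\|\hat u-u(\beta)\|\le\delta/4$. These pairs have both required properties.

By the minimality of $j_*$, we have $\delta_{j_*}\ge c\delta$. The logarithm of the number of pairs is thus at most
$$C\sum_{j\le j_*}H_{s,1}(n,\delta_j)\le C\,H_{s,1}(n,\delta_{j_*})\sum_{l\ge0}\vartheta^{2dl/(d+2s)}\le CH .$$
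The same bound holds for each $\log|V_j|$, which gives the operation count. $\square$

Combining Lemmas 2.3 and 2.5, we obtain the covering.

**Theorem 2.6.** Let an instance in $\mathcal C(s,q)$ and $\delta\in(0,1]$ be given, and put $H:=H_{s,1}(n,\delta)$. With $n\,2^{CH}$ operations one can compute at most $2^{CH}$ pairs $(\beta,\hat u)$ with $\|\hat u-S(\beta)\|\le\delta$, such that every element of $S(K)$ is within distance $\delta$ of one of the functions $\hat u$.

The list does not depend on $y_d$, so one list serves all measurements.

## 3 UPPER-LEVEL PROBLEM

We write
$$J(u):=\tfrac12\|Gu-y_d\|^2,\qquad J'(u)=G(Gu-y_d),\qquad\psi(\alpha):=J(S(\alpha)).$$
An *$\varepsilon$-minimizer* of (IOP) is a point $\alpha\in K$ with $\psi(\alpha)\le\min_K\psi+\varepsilon$. By Lemma 2.5, there is a constant $R_0$ with $\|S(\alpha)\|\le R_0-1$ for all instances and all $\alpha\in K$.

Theorem 2.6 with $\delta=c\varepsilon$ will yield an $\varepsilon$-minimizer. For $q=2$ we show that the coarser accuracy $\delta=c\sqrt\varepsilon$ suffices, provided that we also cover the upper-level multipliers.

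### 3.1 CONVEX MAJORANTS IN THE UNCONSTRAINED CASE

In this subsection $q=2$, so $A(\alpha,S(\alpha))=0$. For $\hat u\in L^2(\Omega)$ we define
$$g_i'(\hat u)\nu:=G\big(D_{yy}\phi_i\,G\nu+D_{yu}\phi_i\,\nu\big)+D_{uy}\phi_i\,G\nu+D_{uu}\phi_i\,\nu,$$
with all derivatives evaluated at $(\cdot,G\hat u,\hat u)$. This operator is self-adjoint and positive semidefinite, and its norm is at most $C$. Put $A'(\alpha,\hat u):=\alpha_0I+\sum_i\alpha_ig_i'(\hat u)$, and let $\nu(\alpha,\hat u)$ solve
$$A'(\alpha,\hat u)\,\nu=J'(\hat u).\tag{3.1}$$
At a local minimizer $\alpha$ and for $\hat u=S(\alpha)$, this is the multiplier $\bar\nu$ in the strong stationarity system of Harder, Wachsmuth, 2018, Theorem 3.2.

**Lemma 3.1.** Let $\|\hat u\|\le R_0$. The maps $v_i(\nu):=g_i'(\hat u)\nu-J'(\hat u)$ satisfy the hypotheses of Lemma 2.5 with $U=L^2(\Omega)$ and $R\le C$. The corresponding solutions are the functions $\nu(\alpha,\hat u)$. There is a constant $M$, depending only on $\Omega,\alpha_0,L$, with $\|\nu(\alpha,\hat u)\|_{L^\infty}\le M$ for all $\alpha\in K$.

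*Proof.* The maps are monotone and $C$-Lipschitz, and $\|J'(\hat u)\|\le C$. For $s=2$ we have $v_i(\nu)=G(D_{yy}\phi_i\,G\nu-G\hat u+y_d)$, so (2.2) gives the bound in $\|\cdot\|_2$. Since $\sum_i\alpha_i=1$, the variational inequality in Lemma 2.5 is (3.1). In particular, $\|\nu(\alpha,\hat u)\|\le C$.

In (3.1), move all terms except $(\alpha_0+\sum_i\alpha_iD_{uu}\phi_i)\nu$ to the right-hand side. By (2.1), that side is bounded in $L^\infty(\Omega)$ by a constant. The last assertion follows from $D_{uu}\phi_i\ge0$. $\square$

**Lemma 3.2.** There is a constant $C_0$ with the following property. For $\|\hat u\|\le R_0$ and $\|\hat\nu\|_{L^\infty}\le M$, define
$$
\begin{aligned}
\rho(\beta)&:=\|A(\beta,\hat u)\|^2+\|A'(\beta,\hat u)\hat\nu-J'(\hat u)\|^2,\\
Q_{\hat u,\hat\nu}(\beta)&:=J(\hat u)-(A(\beta,\hat u),\hat\nu)+C_0\,\rho(\beta).
\end{aligned}
$$
Then $\psi\le Q_{\hat u,\hat\nu}\le\psi+2C_0\rho$ on $K$. Moreover, $Q_{\hat u,\hat\nu}$ has the form (2.4) on $K$, with $R\le C$.

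*Proof.* Let $e:=S(\beta)-\hat u$. Strong monotonicity gives $\|e\|\le\|A(\beta,\hat u)\|/\alpha_0$. A pointwise Taylor expansion of $D\phi_i$ yields
$$0=(A(\beta,\hat u+e),\hat\nu)=(A(\beta,\hat u),\hat\nu)+(A'(\beta,\hat u)\hat\nu,e)+\mathcal R,$$
where
$$|\mathcal R|\le\frac L2\int_\Omega\big(|Ge|^2+|e|^2\big)\big(|G\hat\nu|+|\hat\nu|\big)\,dx\le C\|e\|^2 .$$
We subtract this identity from $\psi(\beta)=J(\hat u)+(J'(\hat u),e)+\frac12\|Ge\|^2$ and find
$$\big|\psi(\beta)-J(\hat u)+(A(\beta,\hat u),\hat\nu)\big|\le\|A'(\beta,\hat u)\hat\nu-J'(\hat u)\|\,\|e\|+C\|e\|^2\le C_0\,\rho(\beta).$$
This proves both inequalities.

On $K$, the pair of residuals in $\rho$ equals $\sum_i\beta_i\big(\alpha_0\hat u+g_i(\hat u),\ \alpha_0\hat\nu+g_i'(\hat u)\hat\nu-J'(\hat u)\big)$. The vectors in this sum are uniformly bounded in $L^2(\Omega)^2$, which proves the last assertion. $\square$

### 3.2 THE APPROXIMATION SCHEME

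We can now prove the first main result.

**Theorem 3.3.** Let $s\in\{0,2\}$ and $q\in\{1,2\}$. There is a deterministic algorithm that, for every instance in $\mathcal C(s,q)$ and every $\varepsilon\in(0,1]$, computes an $\varepsilon$-minimizer of (IOP) with at most
$$n\,2^{C\,H_{s,q}(n,\varepsilon)}$$
operations. The constant $C$ depends only on $\Omega$, $\alpha_0$ and $L$.

*Proof.* Let $\bar\alpha$ be a global minimizer.

For $q=1$, compute the list of Theorem 2.6 with $\delta=c\varepsilon$. Select a pair $(\beta,\hat u)$ with the smallest value $J(\hat u)$. Since $J$ is $C$-Lipschitz on the ball of radius $R_0$,
$$\psi(\beta)\le J(\hat u)+C\delta\le\psi(\bar\alpha)+2C\delta\le\psi(\bar\alpha)+\varepsilon/2$$
if $c$ is small enough.

For $q=2$, let $\delta=c\sqrt\varepsilon$ and proceed as follows.

1. Compute the functions $\hat u$ of Theorem 2.6.
2. For each $\hat u$, apply Lemma 2.5 to the maps of Lemma 3.1. Truncate the resulting functions at $\pm M$ and call them $\hat\nu$.
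3. For each pair $(\hat u,\hat\nu)$, minimize $Q_{\hat u,\hat\nu}$ over $K$ up to $\varepsilon/4$ by the Frank–Wolfe method.
4. Return the point $\beta$ that gave the smallest value in step 3.

There are at most $2^{CH_{s,1}(n,\delta)}\le2^{CH_{s,2}(n,\varepsilon)}$ pairs. Step 3 takes $O(n/\varepsilon)$ operations for each of them. This gives the operation count.

Truncation does not increase the distance to $\nu(\bar\alpha,\hat u)$. Hence some pair satisfies $\|\hat u-S(\bar\alpha)\|\le\delta$ and $\|\hat\nu-\nu(\bar\alpha,\hat u)\|\le\delta$. For this pair $\rho(\bar\alpha)\le C\delta^2$, and Lemma 3.2 gives $Q_{\hat u,\hat\nu}(\bar\alpha)\le\psi(\bar\alpha)+\varepsilon/4$ for small $c$. The smallest value found in step 3 is therefore at most $\psi(\bar\alpha)+\varepsilon/2$. Since every $Q_{\hat u,\hat\nu}$ majorizes $\psi$, we obtain $\psi(\beta)\le\psi(\bar\alpha)+\varepsilon/2$. $\square$

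For features of the state, the dependence on $n$ and on $\varepsilon$ can be separated.

**Corollary 3.4.** For every $\eta>0$, an $\varepsilon$-minimizer of an instance in $\mathcal C(2,q)$ can be computed with $n^{1+\eta}\,2^{C_\eta\varepsilon^{-d/(2q)}}$ operations.

*Proof.* Apply Young's inequality to $H_{2,q}=(\log n)^{d/(d+4)}(\varepsilon^{-d/(2q)})^{4/(d+4)}$. $\square$

For $d=2$, the second factor is $2^{O(1/\varepsilon)}$ with box constraints and $2^{O(1/\sqrt\varepsilon)}$ in the smooth unconstrained case.

### 3.3 BIT COMPLEXITY

To compare upper and lower bounds in the same model, we need finitely described inputs. From now on $\Omega=(0,1)^d$, and $\alpha_0$ is rational.

**Definition 3.5.** An instance is *explicit* if the following conditions hold.

- The bounds $u_a,u_b$ are rational constants or infinite.
- Each $\phi_i$ is a polynomial of degree at most two in $(y,u)$.
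- The coefficients of these polynomials and $y_d$ are piecewise polynomial in $x$ on a common uniform grid, with rational coefficients and degree at most 22 in each variable.

The data are listed cell by cell. We denote by $N$ the bit length of the instance together with the rational number $\varepsilon$.

Any larger fixed bound on the degree would serve equally well.

**Theorem 3.6.** For explicit instances in $\mathcal C(s,q)$, a deterministic Turing machine computes a rational $\varepsilon$-minimizer in time $N^{O(1)}\,2^{C\,H_{s,q}(n,\varepsilon)}$.

*Proof.* Refine the grid by an integer factor $1/\eta$ in each direction, where $\eta\asymp(\varepsilon/N)^{C}$. Represent all functions by rational piecewise constant functions on the fine grid. We make three replacements.

- The data are replaced by their cell averages. By inverse inequalities for polynomials of fixed degree, the second-order coefficients change by $O(\eta)$ in $L^\infty(\Omega)$. The first-order coefficients and $y_d$ change by $O(\eta)$ in $L^2(\Omega)$.
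- The operator $G$ is replaced by the multilinear finite element solution followed by cell averaging. The error in the operator norm on $L^2(\Omega)$ is $O(\eta)$.
- The eigenfunctions, which are products of sines, are replaced by rounded cell averages. Only indices $j\le C\varepsilon^{-2}\log n$ occur, and the error is $O(j^{1/d}\eta)$.

Projection and truncation are exact on piecewise constant functions.

The algorithm uses the vectors $v_i(u)$, the points $v_0$ of Lemma 2.4, the iterates $T_\beta(u)$, the values $J(\hat u)$, and the data of $Q_{\hat u,\hat\nu}$, always for bounded arguments. For any prescribed constant $c'>0$, each of these can now be computed with error at most $c'\varepsilon$ in time polynomial in $N/\varepsilon$. We round each result to $O(\log(N/\varepsilon))$ binary digits. The Frank–Wolfe method, with step sizes $2/(t+2)$, is run exactly on the rounded data. Irrational parameters, including the weights that define $Z$, are replaced by rational bounds, which changes only the constants.

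These errors are covered by the margins in the proofs. Lemma 2.4 leaves a margin $\delta/4$. Inequality (2.6) leaves a margin $\frac12(\vartheta-\theta)r_j\ge c\varepsilon$ at each level. The errors in the final contraction iteration of Lemma 2.5 add up to at most $c'\varepsilon/(1-\theta)$, against a margin $\delta/4$. Lemma 3.2 holds for the computed functions $\hat u,\hat\nu$ themselves, and Theorem 3.3 leaves a margin $\varepsilon/2$. Finally, powers of $1/\varepsilon$ are absorbed into $2^{CH_{s,q}}$. $\square$

## 4 LOWER BOUNDS

We use two standard hypotheses on deterministic algorithms.

- **ETH** (Impagliazzo, Paturi, Zane, 2001). For some $c>0$, satisfiability of 3-CNF formulas with $t$ variables cannot be decided in time $O(2^{ct})$.
- **Gap-ETH** (Dinur, 2016; Manurangsi, Raghavendra, 2017). For some $c,C,\gamma>0$, no algorithm with running time $O(2^{ct})$ distinguishes, among 3-CNF formulas with $t$ variables and at most $Ct$ clauses, the satisfiable ones from those in which every assignment violates a fraction $\gamma$ of the clauses.

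We write $\iota$ for the independence number of a graph. The following consequence is well known.

**Lemma 4.1.** Under either hypothesis there are $d_0\in\mathbb N$ and a rational $\gamma\in(0,1)$ for which the following task is hard: given a graph with $k$ vertices and maximal degree at most $d_0$, output a number in $[\iota-\gamma k,\iota]$. Under Gap-ETH, it cannot be solved in time $O(2^{c_1k})$ for some $c_1>0$. Under ETH, it cannot be solved in time $O(2^{k/(\log k)^{C_1}})$ for some $C_1$.

*Proof.* The expander reduction of Papadimitriou, Yannakakis, 1991 bounds the number of occurrences of each variable. It increases the size by a constant factor and preserves a constant gap. Form a graph with one vertex for each occurrence of a literal. Join two vertices if they belong to the same clause or are complementary. The degree is bounded, and $\iota$ is the maximal number of simultaneously satisfiable clauses. This proves the claim under Gap-ETH.

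Under ETH, the sparsification lemma of Impagliazzo, Paturi, Zane, 2001 excludes time $2^{o(t)}$ for formulas with $t$ clauses. The PCP theorem of Dinur, 2007, building on Ben-Sasson, Sudan, 2008, maps such a formula in polynomial time to one with a constant gap and $t(\log t)^{O(1)}$ clauses. We then argue as before. $\square$

### 4.1 INDEPENDENT SETS IN THE SIMPLEX

Fix $d_0$ and a rational $\eta\in(0,1)$. In this section, constants may depend on $d,\alpha_0,d_0,\eta$. We write $|\cdot|_q$ for the $\ell^q$-norm.

Let $m$ be a power of four and let $b\ge1$ be an integer. Consider a graph of degree at most $d_0$ with the $k=mb$ vertices $p=(j,l)$, where $1\le j\le m$ and $1\le l\le b$. For $z\in\mathbb R^k$ put
$$\Phi_q(z):=\sum_p|z_p|^q+\sum_{\text{edges }\{p,p'\}}\Big(\Big|\frac{z_p-z_{p'}}2\Big|^q-\Big|\frac{z_p+z_{p'}}2\Big|^q\Big).$$
For $z\ge0$, an edge contributes $-\min\{z_p,z_{p'}\}$ if $q=1$ and $-z_pz_{p'}$ if $q=2$. Hence $\Phi_q$ is convex in each variable separately on $[0,1]^k$, and it attains its maximum there at a corner. At the indicator vector of a set $X$, its value is $|X|$ minus the number of edges inside $X$. Therefore
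$$\max_{[0,1]^k}\Phi_q=\iota.\tag{4.1}$$

We use $n:=m2^b$ weights, indexed by pairs $(j,I)$ with $I\subset\{1,\dots,b\}$. Define the linear functions
$$z_{(j,l)}(\alpha):=m\sum_{I\ni l}\alpha_{(j,I)},\qquad r_{(j,l)}(\alpha):=m\sum_I\alpha_{(j,I)}-\sum_{j',I}\alpha_{(j',I)},$$
and set $\xi:=(z,r)\in\mathbb R^{2k}$. For $\alpha\in K$ we have
$$0\le z_p\le1+r_p,\qquad\sum_j|z_{(j,l)}|\le m,\qquad\sum_j|r_{(j,l)}|\le2m,\qquad|\xi|_2^2\le3km.\tag{4.2}$$
Each of these convex conditions is immediate at the vertices of $K$.

For a vertex set $X$, let $\alpha^X$ give the weight $1/m$ to each pair $(j,\{l\mid(j,l)\in X\})$. Then $z(\alpha^X)$ is the indicator vector of $X$, and $r(\alpha^X)=0$.

Finally, for an integer $P$, put
$$\bar z_p:=\min\{z_p,1\},\qquad\Psi_q(\alpha):=\Phi_q(z(\alpha))-\sum_p|P\,r_p(\alpha)|^q .$$

**Lemma 4.2.** There is $P$, depending only on $d_0$ and $\eta$, such that
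$$\Psi_q(\alpha)+\eta|\xi(\alpha)|_q^q\le\Phi_q(\bar z(\alpha))+3\eta k\qquad\forall\alpha\in K.$$

*Proof.* By (4.2), $|z_p-\bar z_p|\le|r_p|$. Thus $|\xi|_q^q\le2k+3|r|_q^q$. For $q=1$ we have $|\Phi_1(z)-\Phi_1(\bar z)|\le(d_0+1)|r|_1$. The quadratic form $\Phi_2$ has norm at most $d_0+1$, so
$$|\Phi_2(z)-\Phi_2(\bar z)|\le(d_0+1)\big(2\sqrt k\,|r|_2+|r|_2^2\big)\le\eta k+C|r|_2^2 .$$
For large $P$, the penalty absorbs all terms containing $r$. $\square$

We fix this $P$. Our goal is to construct instances for which, with $\psi_0:=\frac12\|y_d\|^2$,
$$\big|\psi(\alpha)-\psi_0+\sigma\Psi_q(\alpha)\big|\le\eta\,\sigma\,|\xi(\alpha)|_q^q\quad\forall\alpha\in K,\qquad(\sigma k)^{2/q}\asymp\frac{k^{-2s/d}}m.\tag{4.3}$$
The rational number $\sigma>0$ will depend on the graph only through $m$ and $b$.

Both constructions use the same geometry. Let
$$\Omega_+:=(\tfrac28,\tfrac38)^d,\qquad\Omega_-:=(\tfrac58,\tfrac68)\times(\tfrac28,\tfrac38)^{d-1}.$$
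Using tensor products of cutoff functions of degree nine, choose a piecewise polynomial $w\in C_c^4(\Omega)$ on the grid of width $1/8$ with $w=\pm\omega$ on $\Omega_\pm$. The rational number $\omega>0$ is chosen so small that
$$(\alpha_0+2)\big(\|w\|+\|\Delta w\|+\|\Delta^2w\|\big)\le1 .$$
Refine this grid uniformly to the largest width $h$ for which $\Omega_+$ and $\Omega_-$ each contain at least $(d_0+2)k$ cells. Then $h^d\asymp1/k$.

Define
$$\chi(x):=(2x_1-1)\prod_{l=1}^d\big(x_l(1-x_l)\big)^5\quad\text{on }[0,1]^d,$$
extended by zero. This function is $C^4$, bounded by one, and odd under $x_1\mapsto1-x_1$. For a cell $\mathsf c$ in $\Omega_\pm$, let $\chi_{\mathsf c}$ be its copy obtained by translating and dilating the argument. Every linear combination $v$ of these functions satisfies
$$\|h^2\Delta v\|+\|h^4\Delta^2v\|\le C\|v\|,\qquad G(-\Delta v)=v,\qquad G^2\Delta^2v=v.\tag{4.4}$$
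The two identities also hold for $w$.

Below, $\kappa\in(0,1)$ is a small rational constant that is chosen last. Until then, the constants $C$ do not depend on $\kappa$. For a function that depends linearly on $\alpha$, the subscript $i$ denotes its value at the $i$-th vertex of $K$. We write $G^0:=I$.

### 4.2 INSTANCES WITH CONTROL CONSTRAINTS

The constraint $u\ge0$ turns an oscillation with mean zero into a control whose mean is proportional to the absolute value of the amplitude. This produces the terms of $\Psi_1$.

**Lemma 4.3.** Let $q=1$ and $s\in\{0,2\}$. In time polynomial in $k2^b$, one can construct an explicit instance in $\mathcal C(s,1)$ that satisfies (4.3).

*Proof.* The function $\Psi_1$ is a signed sum of absolute values of linear forms in $\xi$, with at most $(d_0+2)k$ forms of each sign. Assign to each form $\ell_{\mathsf c}$ its own cell $\mathsf c$, in $\Omega_+$ or $\Omega_-$ according to the sign. Put
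$$\zeta(\alpha):=m^{-1/2}\sum_{\mathsf c}\ell_{\mathsf c}(\xi(\alpha))\,\chi_{\mathsf c}.$$
Each form involves at most two coordinates of $\xi$, and each coordinate occurs in a bounded number of forms. With (4.2) we obtain
$$\|\zeta\|^2\le Ch^dm^{-1}|\xi|_2^2\le C,\qquad\|\zeta\|_{L^1}\le Ch^dm^{-1/2}|\xi|_1.\tag{4.5}$$
Since $\chi$ is odd, $\int(t\chi)^+=c_\chi|t|$ for $t\in\mathbb R$, where $c_\chi:=\int\chi^+$ is rational. Hence
$$(w,\zeta(\alpha)^+)=\omega c_\chi h^dm^{-1/2}\,\Psi_1(\alpha).\tag{4.6}$$

We take $U_{\rm ad}:=\{u\ge0\}$, $y_d:=-\Delta w$, and
$$\phi_i:=\frac\kappa2(u-\zeta_i)^2\quad(s=0),\qquad\phi_i:=\frac\kappa2(y+h^2\Delta\zeta_i)^2\quad(s=2).$$
This instance is explicit. By (4.4) and (4.5), it belongs to $\mathcal C(s,1)$ for small $\kappa$.

In both cases, (2.3) says that $u=S(\alpha)$ satisfies
$$\alpha_0u=\kappa\,\big(h^s\zeta-G^su\big)^+ .$$
Since $G^su\ge0$, we have $0\le\alpha_0u\le\kappa h^s\zeta^+$. Together with (2.1), this implies
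$$\|\alpha_0u-\kappa h^s\zeta^+\|_{L^1}\le\kappa\|G^su\|_{L^1}\le C\kappa^2h^s\|\zeta\|_{L^1}.$$
Using $\|\zeta\|_{L^1}\le C$ and $h\le1$, we also get
$$\|Gu\|^2\le C\|u\|_{L^1}^2\le C\kappa^2h^s\|\zeta\|_{L^1}.$$
Since $Gy_d=w$, we have $\psi(\alpha)=\psi_0-(w,u)+\frac12\|Gu\|^2$. Therefore (4.5) and (4.6) give
$$|\psi(\alpha)-\psi_0+\sigma\Psi_1(\alpha)|\le C\kappa\,\sigma|\xi|_1,\qquad\sigma:=\frac{\kappa\,\omega\,c_\chi\,h^{s+d}}{\alpha_0\sqrt m}.$$
Fix $\kappa$ so small that also $C\kappa\le\eta$. Then $\sigma k\asymp k^{-s/d}m^{-1/2}$, and (4.3) follows. $\square$

### 4.3 INSTANCES WITHOUT CONTROL CONSTRAINTS

Here the nonconvexity comes from the product of a weighted coefficient and a weighted source term. The coefficient must be bounded pointwise, so we spread each coordinate of $\xi$ over $m$ cells.

**Lemma 4.4.** Let $q=2$ and $s\in\{0,2\}$. In time polynomial in $k2^b$, one can construct an explicit instance in $\mathcal C(s,2)$ that satisfies (4.3).

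*Proof.* Index the coordinates of $\xi$ by $(j,l)$ with $1\le j\le m$ and $1\le l\le2b$, where $l>b$ refers to $r$. Choose distinct cells $\mathsf c(j,l)$ in $\Omega_+$. Let $W\in\{\pm1\}^{m\times m}$ be the Sylvester–Hadamard matrix, so that $WW^\top=mI$. For $x\in\mathbb R^{2k}$ put
$$Ex:=\frac1m\sum_{j,j',l}x_{(j,l)}W_{jj'}\,\chi_{\mathsf c(j',l)} .$$
With $\mu:=h^d\|\chi\|^2/m$, we have
$$(Ex,Ex')=\mu\,x\cdot x',\qquad\|Ex\|_{L^\infty}\le\frac1m\max_l\sum_j|x_{(j,l)}| .$$
Write $\Psi_2=\xi^\top\mathsf M\xi$ with a symmetric rational matrix $\mathsf M$ of norm at most $C$. Define $a(\alpha):=E\xi(\alpha)$ and $\zeta(\alpha):=-E\mathsf M\xi(\alpha)$. By (4.2),
$$\|a\|_{L^\infty}\le2,\qquad\|\zeta\|\le C\|a\|,\qquad\|a\|^2=\mu|\xi|_2^2,\qquad(a,\zeta)=-\mu\Psi_2.\tag{4.7}$$

We take $U_{\rm ad}:=L^2(\Omega)$ and
$$
\begin{aligned}
\phi_i&:=\tfrac\kappa2(2+a_i)u^2-\kappa^2\zeta_iu,& y_d&:=-(\alpha_0+2\kappa)\Delta w&&(s=0),\\
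\phi_i&:=\tfrac\kappa2(2+a_i)y^2-\kappa^2h^4(\Delta^2\zeta_i)y,& y_d&:=\alpha_0\Delta^2w+2\kappa w&&(s=2).
\end{aligned}
$$
The integrands are convex, and their second derivatives do not depend on $(y,u)$. By (4.4) and (4.7), this explicit instance belongs to $\mathcal C(s,2)$ for small $\kappa$.

Let $(y,u)$ solve (P($\alpha$)). Put $v:=u$ if $s=0$ and $v:=y$ if $s=2$. The equation $A(\alpha,u)=0$, to which we apply $G$ if $s=2$, becomes
$$\alpha_0v+\kappa\,G^s\big((2+a)v\big)=\kappa^2h^{2s}\zeta.\tag{4.8}$$
For small $\kappa$, it follows that
$$\|v\|\le C\kappa^2h^{2s}\|a\|,\qquad\|\alpha_0v-\kappa^2h^{2s}\zeta\|\le C\kappa^3h^{2s}\|a\|.\tag{4.9}$$

Test (4.8) with $w$ if $s=0$, and with $\Delta^2w$ if $s=2$. The right-hand side vanishes in both cases, because $\zeta$ has mean zero and is supported in $\overline\Omega_+$, where $w=\omega$. By the choice of $y_d$, the result in both cases is
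$$(y_d,y)=-\kappa\,\omega\,(a,v).$$
Thus $\psi(\alpha)=\psi_0+\kappa\omega(a,v)+\frac12\|y\|^2$. Moreover, $\|y\|^2\le C\|v\|^2\le C\kappa^4h^{2s}\|a\|^2$. Inserting (4.9) and (4.7), we obtain
$$|\psi(\alpha)-\psi_0+\sigma\Psi_2(\alpha)|\le C\kappa\,\sigma|\xi|_2^2,\qquad\sigma:=\frac{\kappa^3\omega\,h^{2s}\mu}{\alpha_0}.$$
Fix $\kappa$ so small that also $C\kappa\le\eta$. Then $\sigma k\asymp k^{-2s/d}/m$, and (4.3) follows. $\square$

### 4.4 OPTIMALITY OF THE EXPONENTS

An approximate minimizer of these instances reveals the independence number.

**Lemma 4.5.** Suppose that (4.3) holds, and let $\alpha$ be an $\varepsilon$-minimizer with $\varepsilon\le\eta\sigma k$. Then
$$\iota-5\eta k\le\Phi_q(\bar z(\alpha))\le\iota .$$

*Proof.* The upper bound is (4.1). Let $X$ be a maximum independent set. By (4.3), $\psi(\alpha^X)\le\psi_0-\sigma(\iota-\eta k)$. By (4.3) and Lemma 4.2, $\psi(\alpha)\ge\psi_0-\sigma\big(\Phi_q(\bar z(\alpha))+3\eta k\big)$. Combine these estimates with $\psi(\alpha)\le\psi(\alpha^X)+\eta\sigma k$. $\square$

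We arrive at the second main result. The function $b$ prescribes how the number of weights grows relative to the exponent.

**Theorem 4.6.** Let $\Omega=(0,1)^d$ with $d\le3$, let $\alpha_0>0$ be rational, and let $L\ge1$, $s\in\{0,2\}$ and $q\in\{1,2\}$. Let $b:\mathbb N\to\mathbb N$ be computable in polynomial time, with $\max\{1,\log k\}\le b(k)\le k$. Under either of the hypotheses below, there is a sequence $(n_k,\varepsilon_k)$ with
$$\log n_k\asymp b(k),\qquad H_{s,q}(n_k,\varepsilon_k)\asymp k,$$
for which the following holds. Consider algorithms that compute $\varepsilon$-minimizers of the explicit instances in $\mathcal C(s,q)$ whenever $(n,\varepsilon)$ belongs to this sequence, and write $H=H_{s,q}(n,\varepsilon)$.

1. If Gap-ETH holds and $b(k)=o(k)$, no such algorithm runs in time $N^{O(1)}\,2^{cH}$. The constant $c>0$ does not depend on $b$.
2. If ETH holds and $b(k)=O(k^\theta)$ for some $\theta<1$, no such algorithm runs in time $N^{O(1)}\,2^{H/(\log(1+H))^{C}}$, for a suitable constant $C$.

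In particular, under Gap-ETH the exponent in Theorem 3.6 is optimal up to a constant factor in all four classes.

*Proof.* Take $d_0$ and $\gamma$ from Lemma 4.1, and put $\eta:=\gamma/20$. Given a graph with $k$ vertices, let $b:=b(k)$ and let $m$ be the least power of four with $mb\ge k$. Add isolated vertices until there are $k':=mb<4k$ vertices. This increases $\iota$ by the known amount $k'-k$.

Construct the instance of Lemma 4.3 or Lemma 4.4, and set $n_k:=m2^b$ and $\varepsilon_k:=\eta\sigma k'$. We have $\varepsilon_k\le1$ if $\kappa$ is small. Since $\log m\le2+\log k$, we have $b\le\log n_k\le4b$. By (4.3),
$$\varepsilon_k^{-2/q}\asymp\frac{k^{1+2s/d}}b,\tag{4.10}$$
and hence $H_{s,q}(n_k,\varepsilon_k)\asymp k$.

By Lemma 4.5, an $\varepsilon_k$-minimizer yields the independence number up to $5\eta k'\le\gamma k$. This last step takes time polynomial in the lengths of the input and the output. Both $N$ and the construction time are at most $(k2^b)^{O(1)}=2^{O(b)}$.

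An algorithm as in part 1 would therefore solve the task of Lemma 4.1 in time $2^{o(k)+Cck}$. This is impossible for small $c$. An algorithm as in part 2 would solve it in time $2^{O(k^\theta)+O(k/(\log k)^C)}$. This is impossible for $C>C_1$. $\square$

It follows that Corollary 3.4 is sharp as well, and that it has no analogue for features that depend on the control.

**Corollary 4.7.** Consider the computation of $\varepsilon$-minimizers of explicit instances.

1. Under ETH, no algorithm for $\mathcal C(2,q)$ runs in time $N^{O(1)}\,2^{O(\varepsilon^{-t})}$ with $t<d/(2q)$.
2. Under Gap-ETH, no algorithm for $\mathcal C(0,q)$ runs in time $F(\varepsilon)\,N^{O(1)}$, for any function $F$.

*Proof.* For part 1, use the reduction above with $b=\lceil k^\theta\rceil$. By (4.10), $\varepsilon_k^{-t}\asymp k^{(qt/2)(4/d+1-\theta)}$. This exponent is smaller than one if $\theta<1$ is close to one, which contradicts Lemma 4.1.

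For part 2, fix $m$ and take $b:=\lceil k/m\rceil$, so that $k\le mb<4k$ for large $k$. By (4.3) with $s=0$, Lemma 4.5 applies with an accuracy $\varepsilon$ that depends on $m$ but not on $k$. The task of Lemma 4.1 would then be solvable in time $k^{O(1)}2^{Ck/m}$, up to a factor depending on $m$, with $C$ independent of $m$. For large $m$ this is a contradiction. $\square$

We close with a limitation. In Lemma 4.3 the tracking targets are uniformly bounded in $L^2(\Omega)$, as Assumption 2.1 requires, but their $L^\infty(\Omega)$-norms grow like $\sqrt m$. We have not proved that the lower bounds for $q=1$ persist if the first derivatives of the integrands must also be uniformly bounded pointwise.

## REFERENCES

- Aaronson, S.; Impagliazzo, R.; Moshkovitz, D. (2014). "AM with multiple Merlins". *Proceedings of CCC 2014*, pp. 44–55.
- Alon, N.; Lee, T.; Shraibman, A.; Vempala, S. (2013). "The approximate rank of a matrix and its algorithmic applications". *Proceedings of STOC 2013*, pp. 675–684.
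- Aswani, A.; Shen, Z.-J. M.; Siddiq, A. (2018). "Inverse optimization with noisy data". *Operations Research* 66, pp. 870–892.
- Barman, S. (2015). "Approximating Nash equilibria and dense bipartite subgraphs via an approximate version of Carathéodory's theorem". *Proceedings of STOC 2015*, pp. 361–369.
- Becker, R.; Rannacher, R. (2001). "An optimal control approach to a posteriori error estimation in finite element methods". *Acta Numerica* 10, pp. 1–102.
- Ben-Sasson, E.; Sudan, M. (2008). "Short PCPs with polylog query complexity". *SIAM Journal on Computing* 38, pp. 551–607.
- Bomze, I. M.; de Klerk, E. (2002). "Solving standard quadratic optimization problems via linear, semidefinite and copositive programming". *Journal of Global Optimization* 24, pp. 163–185.
- Carl, B. (1985). "Inequalities of Bernstein–Jackson-type and the degree of compactness of operators in Banach spaces". *Annales de l'Institut Fourier* 35.3, pp. 79–118.
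- de Klerk, E.; den Hertog, D.; Elabwabi, G. (2008). "On the complexity of optimization over the standard simplex". *European Journal of Operational Research* 191, pp. 773–785.
- Dempe, S.; Harder, F.; Mehlitz, P.; Wachsmuth, G. (2019). "Solving inverse optimal control problems via value functions to global optimality". *Journal of Global Optimization* 74, pp. 297–325.
- Dinur, I. (2007). "The PCP theorem by gap amplification". *Journal of the ACM* 54.3, Article 12.
- Dinur, I. (2016). *Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover*. ECCC TR16-128.
- Friedemann, M.; Harder, F.; Wachsmuth, G. (2023). "Finding global solutions of some inverse optimal control problems using penalization and semismooth Newton methods". *Journal of Global Optimization* 86, pp. 1025–1061.
- Harder, F.; Wachsmuth, G. (2018). *Optimality conditions for a class of inverse optimal control problems with partial differential equations*. Preprint SPP1962-048.
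- Harder, F.; Wachsmuth, G. (2021). *M-stationarity for a class of MPCCs in Lebesgue spaces*. arXiv:2110.11693.
- Impagliazzo, R.; Paturi, R.; Zane, F. (2001). "Which problems have strongly exponential complexity?" *Journal of Computer and System Sciences* 63, pp. 512–530.
- Jaggi, M. (2013). "Revisiting Frank–Wolfe: projection-free sparse convex optimization". *Proceedings of ICML 2013*, pp. 427–435.
- Manurangsi, P.; Raghavendra, P. (2017). "A birthday repetition theorem and complexity of approximating dense CSPs". *Proceedings of ICALP 2017*, Article 78.
- Mefo Kue, F.; Mehlitz, P.; Raasch, T. (2026). *A penalty-type method for relaxed inverse optimal control problems*. arXiv:2608.12769.
- Papadimitriou, C. H.; Yannakakis, M. (1991). "Optimization, approximation, and complexity classes". *Journal of Computer and System Sciences* 43, pp. 425–440.
- Pisier, G. (1981). "Remarques sur un résultat non publié de B. Maurey". *Séminaire d'Analyse Fonctionnelle 1980–1981*, Exposé 5.
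- Stampacchia, G. (1960–1961). "Équations elliptiques à données discontinues". *Séminaire Schwartz* 5, pp. 1–16.
- Yu, J.; Wang, L. S. (2026). *Inverse optimal control with convex features and box constraints*. arXiv:2610.00033.
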